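\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\FNN}{\mathcal{F}_{\mathrm{NN}}}
\newcommand{\GNN}{\Gamma_{\mathrm{NN}}}
\newcommand{\Egen}{\mathcal{E}_{\mathrm{gen}}}
\newcommand{\Eproj}{\mathcal{E}_{\mathrm{proj}}}
\newcommand{\Eout}{\mathcal{E}_{\mathrm{out}}}

\title{An Elementary Error Analysis for Learning the\\ Implicit Euler--Picard Time-Stepping Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
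\maketitle

\begin{abstract}
A ReLU network can be trained to imitate one implicit Euler step for a reaction-diffusion equation, computed by Picard iteration, with both the state and the reaction function as inputs. Chen, Krishnan and Yang bounded its generalization error by a multiple of $\ell_{\max}^{5/2}n^{-1/2}\log n$ plus projection errors, where $n$ is the sample size and $\ell_{\max}$ is bilinear in the two encoding dimensions. We give a short, self-contained proof. On decoded inputs the operator is a polynomial, so piecewise linear interpolation of a single power function approximates it well enough. The sampling error is bounded by counting the level sets of the loss on a double sample. The argument needs no low-complexity decomposition, approximation theorem for deep networks, covering number or pseudo-dimension. It also applies to the exact resolvent, which the original argument identifies with a quadrature matrix.
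\end{abstract}

\section{Introduction}

Implicit schemes for evolutionary partial differential equations (PDEs) allow large time steps, at the price of one nonlinear solve per step. To avoid paying this price repeatedly, one can train a neural network on input-output pairs of the solver and use the network in its place. One then wants to know how fast the error decays with the number $n$ of pairs, and whether the rate deteriorates as the discretization is refined.

Chen, Krishnan and Yang \cite{CKY} studied this question for several schemes. Their central result \cite[Theorem 3.7]{CKY}, on which their other one-step bounds are modeled, concerns $\partial_tu=\Delta u+f(u)$. The target maps $(u^0,f)$ to the $m$th Picard iterate for the implicit Euler step. The state is encoded by $d_1$ grid values and the reaction function by $d_2$ Taylor coefficients. For networks of depth $2mL$ and width $p$, with $Lp$ of order $((d_1+d_2)n)^{1/4}$, their bound is
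\begin{equation}\label{eq:original}
\Egen\lesssim L_P^2\log(L_P)\,\ell_{\max}^{5/2}\,n^{-1/2}\log n+\Eproj,
\qquad \ell_{\max}=(d_2+1)d_1+d_2 .
\end{equation}
Here $L_P$ is a stability constant, and $\Eproj$ is the sum of the projection errors and $n^{-1}$. The implied constant may depend on $m$, $p$, $\ell_{\max}$, a bound for the outputs, and the Lipschitz constants of the encoders and decoders.

The proof in \cite{CKY} obtains a Lipschitz estimate from the heat semigroup, factors the scheme into $2m$ layers of at most bivariate nonlinearities, and invokes a general theorem of Chen, Wang and Yang \cite{CWY}, which builds on Liu et al.\ \cite{Liu}. Most of the work lies in that theorem. It combines nearly optimal width-depth approximation rates for Lipschitz functions, of the kind proved by bit extraction in \cite{SYZ}, with an empirical process estimate, covering numbers \cite[Theorem 12.2]{AB} and pseudo-dimension bounds \cite{BHLM}. Picard iteration also underlies the approximation results of Furuya, Taniguchi and Okuda \cite{FTO} and of Schaeffer \cite{Sch}, who shows that polynomial nonlinearities are especially cheap. Taniguchi and Sonoda \cite{TS} prove generalization bounds for minimization over a class of Picard models. These works do not treat the estimator in \eqref{eq:original}, and we know of no other proof of that bound.

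\medskip\noindent\textbf{Main Contributions:}
We prove the theorem directly (Theorem~\ref{thm:main}), using two observations.
\begin{itemize}
\item The resolvent is linear and the decoded reaction function is a polynomial. Hence each output value is a polynomial in the code, and therefore a combination of powers of affine functions. Only $t\mapsto t^r$ has to be approximated, and the network need not follow the iterations.
\item The squared loss is an integral of indicator functions. On a double sample these take finitely many patterns, so Jensen's inequality suffices to control the sampling error.
\end{itemize}
Apart from the solvability of the Dirichlet problem, the only result we quote is Warren's bound on sign patterns of polynomials. The earlier proof also uses it, through \cite{BHLM}. The printed statement of \eqref{eq:original} leaves some conventions implicit, such as upper bounds on the size of the network. We state them, and show in Section~\ref{sec:compare} that the bound is false without them.

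The individual devices are known. Writing polynomials as sums of ridge powers is classical \cite{Pinkus}, and the conversion of width into depth follows Hanin \cite[Lemma 6]{Hanin}. The layerwise count is that of \cite{BMM,BHLM}. Integration over level sets goes back to Vapnik \cite{Vapnik}; see also \cite{CGM}. For symmetrization with unequal weights, see \cite{LRS,ZH}. Our stability estimate is a local version of the contraction argument in \cite[Proposition 3.2]{CKY}.

\medskip\noindent\textbf{Organization:}
Section~\ref{sec:setup} describes the estimator and bounds its sampling error, and Section~\ref{sec:rd} completes the proof. Section~\ref{sec:discrete}, which that proof does not use, improves the constants when the resolvent is replaced by a matrix. Section~\ref{sec:end} concludes.

\section{Problem Formulation}\label{sec:setup}

\subsection{Problem}
Let $\gamma$ be a probability measure on a set $\Omega$ of inputs, and let $\Psi$ map $\Omega$ into a Banach space $\Y$. We are given a bounded encoder $E_\X:\Omega\to\R^d$, an encoder $E_\Y:\Y\to\R^{d_\Y}$, and a decoder $D_\Y:\R^{d_\Y}\to\Y$ that is $L_D$-Lipschitz for the Euclidean norm. All maps are assumed measurable.

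A network with $J$ layers and width $p$ is a composition of $J$ affine maps, separated by $J-1$ hidden layers of at most $p$ units $\sigma(t)=\max\{t,0\}$. The class $\FNN(d_\Y,J,p,M)$ consists of the maps $\R^d\to\R^{d_\Y}$ each of whose components is such a network and is bounded by $M$ in absolute value. The weights are unrestricted. Given independent $u_1,\dots,u_n\sim\gamma$, let $\GNN$ be any minimizer over this class, measurable in the sample, of
\begin{equation}\label{eq:erm}
\mathcal L_n(\Gamma)=\frac1n\sum_{i=1}^n\|\Gamma(E_\X u_i)-E_\Y\Psi(u_i)\|_2^2 .
\end{equation}
For fixed $\Gamma$, write $\mathcal L(\Gamma)=\E\,\mathcal L_n(\Gamma)$. The generalization error and the output projection error are
\[
\Egen=\E\,\|D_\Y\GNN(E_\X u)-\Psi(u)\|_\Y^2,\qquad
\Eout=\E\,\|D_\Y E_\Y\Psi(u)-\Psi(u)\|_\Y^2 .
\]
As in \cite{CWY,Liu}, the expectation is over the sample and an independent $u\sim\gamma$.

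\subsection{Networks}
A \emph{shallow network with $N$ units} is a function $c_0+\sum_{i=1}^Nc_i\sigma(w_i\cdot z+b_i)$. For example, a piecewise linear interpolant on an interval divided into $N$ pieces is shallow, with one unit $\sigma(t-t_i)$ for each left endpoint $t_i$. Truncation to $[-R,R]$ is
\[
\chi_R(t)=\sigma(t+R)-\sigma(t-R)-R .
\]
It takes one hidden layer of width two. Since $\chi_R\circ\chi_R=\chi_R$, it can also fill any larger number of layers.

\begin{lemma}\label{lem:fold}
Let $p\ge d+2$ and $H\ge1$. On a bounded subset of $\R^d$, a shallow network with $H(p-d-1)$ units coincides with a network of width $p$ with $H$ hidden layers.
\end{lemma}

\begin{proof}
A bounded quantity $t$ can be passed through one unit, because $t=\sigma(t+c)-c$ for large $c$. In each hidden layer, use $d$ units to pass on $z$, one to pass on the weighted sum of the terms evaluated in earlier layers, and the other $p-d-1$ to evaluate new terms.
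\end{proof}

\subsection{Generalization Error}
We use Warren's bound \cite{Warren} in the form given in \cite[Lemma 1]{BMM} and \cite[Theorem 8.3]{AB}: \emph{if $Q_1,\dots,Q_s$ are polynomials of degree at most $J$ in $W\le s$ real variables, then $(\mathbf 1\{Q_i>0\})_{i\le s}$ takes at most $2(2esJ/W)^W$ values.} Padding the list with zero polynomials when $s<W$, we obtain the bound $(11sJ)^W$ for every $s\ge1$.

\begin{proposition}\label{prop:oracle}
Suppose that $p\ge\max\{d,2\}$ and $\|E_\Y\Psi(u)\|_\infty\le M$ on $\Omega$. Then, for every $\Gamma\in\FNN(d_\Y,J,p,M)$,
\begin{equation}\label{eq:oracle}
\Egen\le4L_D^2\,\mathcal L(\Gamma)+40L_D^2\,d_\Y M^2\,\frac{(Jp)^2\log(22nJp)}{n}+2\Eout .
\end{equation}
\end{proposition}

\begin{proof}
Fix a component $y(u)$ of $E_\Y\Psi(u)$. For $h\in\FNN(1,J,p,M)$, put $e_h(u)=|h(E_\X u)-y(u)|^2\le4M^2$. Let $P$ and $P_n$ denote the mean under $\gamma$ and the sample mean. We bound $\E\sup_h(Pe_h-2P_ne_h)$. By continuity in the weights, $h$ may be restricted to a countable set, so all suprema below are measurable. Fix $\tau>0$ and put $b_h=\mathbf 1\{e_h>\tau\}$.

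First we count the patterns of $b_h$ on $2n$ fixed inputs. The network has $W\le2Jp^2$ parameters. Once we specify which units of the first $i-1$ layers are active at each input, the values of the $i$th affine map are fixed polynomials of degree at most $i$ in the parameters. For $i<J$, the signs of these $2np$ polynomials specify the active units of layer $i$. For $i=J$, the signs of the $4n\le2np$ polynomials $\pm(h-y)-\sqrt\tau$ specify $b_h$. Applying Warren's bound $J$ times gives at most
\[
K=(22nJp)^{WJ}
\]
patterns.

Next, let $u_1',\dots,u_n'$ be an independent copy of the sample. By Jensen's inequality,
\[
n\,\E\sup_h(Pb_h-2P_nb_h)\le\E\sup_hZ_h,\qquad Z_h=\sum_{i=1}^n\bigl(b_h(u_i')-2b_h(u_i)\bigr).
\]
Swap each pair $(u_i,u_i')$ independently with probability $1/2$. This preserves the joint law. Condition on the $2n$ points and fix a pattern. The summands of $Z_h$ are then independent, and each is identically $0$, identically $-1$, or uniform on $\{1,-2\}$. Since $\frac12(\frac32+\frac49)<1$, we have $\E(3/2)^{Z_h}\le1$. Summing over the patterns and using Jensen's inequality again gives $(3/2)^{\E\sup_hZ_h}\le K$. Thus $\E\sup_hZ_h\le\frac52\log K$, conditionally and hence also unconditionally.

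Since $e_h=\int_0^{4M^2}\mathbf 1\{e_h>\tau\}\,d\tau$, integration in $\tau$ yields
\[
\E\sup_h(Pe_h-2P_ne_h)\le\frac{10M^2\log K}{n}\le\frac{20M^2(Jp)^2\log(22nJp)}{n}=:B .
\]
Sum over the components and use $\mathcal L_n(\GNN)\le\mathcal L_n(\Gamma)$ to get $\E\,\mathcal L(\GNN)\le2\mathcal L(\Gamma)+d_\Y B$. Finally, $\Egen\le2L_D^2\,\E\,\mathcal L(\GNN)+2\Eout$ by the triangle inequality.
\end{proof}

\section{Reaction-Diffusion Equations}\label{sec:rd}

Consider $\partial_tu=\Delta u+f(u)$ on a smooth bounded domain $D$, with zero Dirichlet data. Let $\Y=C_0(\bar D)$ with the supremum norm, and let $\Res=(1-\Delta t\,\Delta)^{-1}:C(\bar D)\to C_0(\bar D)$ be the Dirichlet resolvent. The target operator $\Psi_P$ performs $m$ Picard iterations for the implicit Euler step:
\begin{equation}\label{eq:picard}
u^{(0)}=u^0,\qquad u^{(i)}=\Res\bigl(u^0+\Delta t\,f(u^{(i-1)})\bigr),\qquad\Psi_P(u^0,f)=u^{(m)} .
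\end{equation}

\subsection{Encoding the Inputs}

\begin{assumption}[Encoders and decoders]\label{ass:code}
A state $w$ is encoded by its values $E_\Y w=(w(x_j))_{j\le d_1}$ at distinct points of $D$. The decoder is a linear reconstruction $D_\Y y=\sum_jy_j\phi_j$, with arbitrary $\phi_j\in C_0(\bar D)$. A reaction function is encoded by a coefficient vector $a\in\R^{d_2}$, such as its Taylor coefficients, and decoded as $f_a(t)=\sum_{\nu=0}^{d_2-1}a_\nu t^\nu$. We set $E_\X(u^0,f)=(E_\Y u^0,a)$.
\end{assumption}

Thus $d_\Y=d_1$ and $d=d_1+d_2\le\ell_{\max}$, and $E_\Y$ has Lipschitz constant $L_{E_\Y}=\sqrt{d_1}$.

\begin{assumption}[Bounded inputs]\label{ass:bound}
There are constants $R_\X,L_E>0$ and $L_p\ge0$ with $\theta:=\Delta t\,L_p<1$ such that, for
\[
L_P=\frac{\max\{1,\Delta t\}}{1-\theta},\qquad R_\Y=L_PR_\X,\qquad I=[-2R_\Y,2R_\Y],
\]
every $u=(u^0,f)\in\Omega\subset C_0(\bar D)\times C(\R)$ satisfies $\|u^0\|_\infty+|f(0)|\le R_\X$ and $\|E_\X u\|_2\le L_ER_\X$, and $f$ is $L_p$-Lipschitz on $I$.
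\end{assumption}

Assumption~\ref{ass:bound} follows from the hypotheses of \cite[Theorem 3.7]{CKY}, with $L_E\ge L_{E_\Y}$ the Lipschitz constant of $E_\X$. For an input $u$ with code $(y,a)$, define
\[
\delta(u)=\|u^0-D_\Y y\|_\infty+\sup_I|f-f_a|,\qquad
\Eproj=L_P^2\,\E\,\delta(u)^2+\Eout+n^{-1}.
\]
In \cite{CKY} the difference $f-f_a$ is measured in $C^1(\R)$, so our $\Eproj$ is at most theirs. Working on $I$ keeps it finite when $f_a$ is not constant.

\subsection{Generalization Error}

We begin with the maximum principle, proved by Stampacchia's truncation.

\begin{lemma}\label{lem:max}
For $g\in C(\bar D)$ we have $\|\Res g\|_\infty\le\|g\|_\infty$.
\end{lemma}

\begin{proof}
Put $w=\Res g$, $c=\|g\|_\infty$ and $\psi=(w-c)_+\in H^1_0(D)$. Testing the equation with $\psi$ gives $\int\psi^2+\Delta t\int|\nabla\psi|^2=\int(g-c)\psi\le0$. So $w\le c$, and likewise $-w\le c$.
\end{proof}

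\begin{proposition}\label{prop:stable}
Suppose Assumptions~\ref{ass:code} and~\ref{ass:bound} hold. If $u\in\Omega$ has code $(y,a)$, then
\[
\|\Psi_P(u)\|_\infty\le R_\Y,\qquad
\bigl\|\chi_{R_\Y}\bigl(\Psi_P(D_\Y y,f_a)\bigr)-\Psi_P(u)\bigr\|_\infty\le2L_P\,\delta(u).
\]
\end{proposition}

\begin{proof}
Lemma~\ref{lem:max} gives, inductively,
\[
\|u^{(i)}\|_\infty\le\|u^0\|_\infty+\Delta t\,|f(0)|+\theta\|u^{(i-1)}\|_\infty\le(1-\theta)R_\Y+\theta R_\Y=R_\Y .
\]
This proves the first claim, and also the second when $L_P\delta>R_\Y$. Suppose that $L_P\delta\le R_\Y$, and let $v^{(i)}$ be the iterates for $(D_\Y y,f_a)$. We claim that $\|v^{(i)}-u^{(i)}\|_\infty\le L_P\delta$, which is clear for $i=0$. If it holds for $i-1$, then $v^{(i-1)}$ takes values in $I$. Adding and subtracting $f(v^{(i-1)})$ gives
\[
\|v^{(i)}-u^{(i)}\|_\infty\le\max\{1,\Delta t\}\,\delta+\theta L_P\delta=L_P\delta .
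\]
Truncation does not increase the distance to $u^{(m)}$.
\end{proof}

It remains to approximate the operator on decoded inputs. Put $r=d_2^{\,m}$ and $\rho=L_ER_\X$. In this subsection, $C$ denotes constants depending only on $m,d_2,L_E,L_D$ and $R_\Y$.

\begin{proposition}\label{prop:poly}
Suppose Assumptions~\ref{ass:code} and~\ref{ass:bound} hold. For each $j\le d_1$ and $N\ge1$, there is a shallow network $S_j$ with $N$ units such that
\[
|S_j(y,a)-\Psi_P(D_\Y y,f_a)(x_j)|\le Cd^{3r}N^{-2}\qquad\text{for all }(y,a)\in[-\rho,\rho]^d .
\]
\end{proposition}

\begin{proof}
Write $(y,a)=\rho z$ with $z\in[-1,1]^d$. The iterates are
\[
v^{(0)}=\sum_jy_j\phi_j,\qquad
v^{(i)}=\Res\Bigl(v^{(0)}+\Delta t\sum_{\nu<d_2}a_\nu\,(v^{(i-1)})^\nu\Bigr).
\]
Since $\Res$ is linear, induction shows that $v^{(i)}$ is a polynomial in $z$ of degree at most $d_2^{\,i}$, with coefficients in $C(\bar D)$. Let $|\cdot|_1$ be the sum of the supremum norms of the coefficients. This norm is submultiplicative, and $\Res$ does not increase it. As $\|\phi_j\|_\infty\le L_D$ and $\max\{1,\Delta t\}\rho\le L_ER_\Y$, the same induction gives $|v^{(i)}|_1\le Cd^{\,d_2^{\,i}}$.

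Hence $v^{(m)}(x_j)$ is a combination of at most $s=(d+1)^r$ products $t_1\cdots t_r$, where each factor is $1$ or a coordinate of $z$. The absolute values of the coefficients sum to at most $Cd^r$. Apply to each product the polarization identity
\[
t_1\cdots t_r=\frac1{2^r\,r!}\sum_{\xi\in\{\pm1\}^r}\xi_1\cdots\xi_r\,(\xi_1t_1+\dots+\xi_rt_r)^r ,
\]
which holds because the sum over $\xi$ cancels every monomial in which some $t_i$ has an even exponent. Now replace $t^r$ by its piecewise linear interpolant on $[-r,r]$ with $k=\lfloor N/(2^rs)\rfloor$ equal pieces, whose error is at most $Ck^{-2}$. The result is a shallow network with at most $N$ units and error at most $Cd^r(s/N)^2\le Cd^{3r}N^{-2}$. If $k=0$, the zero function satisfies the same bound.
\end{proof}

\begin{theorem}[{\cite[Theorem 3.7]{CKY}}]\label{thm:main}
Suppose Assumptions~\ref{ass:code} and~\ref{ass:bound} hold. Let $n\ge2$ and $\kappa\ge1$. Let $\GNN$ minimize \eqref{eq:erm} for the target $\Psi_P$ over $\FNN(d_1,2mL,p,M)$, where $L\ge2$, $p\ge d+2$ and
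\begin{equation}\label{eq:size}
\kappa^{-1}\le\frac{Lp}{(dn)^{1/4}}\le\kappa,\qquad
1\le\frac{M}{\sqrt{\ell_{\max}}\,L_{E_\Y}R_\Y}\le\kappa .
\end{equation}
Then
\begin{equation}\label{eq:explicit}
\begin{split}
\Egen\le{}&C_0\,(L_{E_\Y}L_DR_\X)^2\,L_P^2\,\ell_{\max}^{5/2}\,n^{-1/2}\log n\\
&+32\,(L_{E_\Y}L_D)^2L_P^2\,\E\,\delta(u)^2+2\Eout+C\kappa^4d^{\,6r+4}\,n^{-1},
\end{split}
\end{equation}
where $C_0$ depends only on $m$ and $\kappa$. In particular,
\begin{equation}\label{eq:main}
\Egen\lesssim L_P^2\,\ell_{\max}^{5/2}\,n^{-1/2}\log n+\Eproj ,
\end{equation}
with a constant depending only on $\kappa,m,\ell_{\max},R_\Y,L_E$ and $L_D$.
\end{theorem}

\begin{proof}
Put $J=2mL$ and $N=(J-2)(p-d-1)\ge Lp/(d+2)$, and take $S_j$ from Proposition~\ref{prop:poly}. Realize $S_j$ on $[-\rho,\rho]^d$ with $J-2$ hidden layers by Lemma~\ref{lem:fold}, and apply $\chi_{R_\Y}$ in the last hidden layer. Since $R_\Y\le M$, these networks form an element $\Gamma$ of the class. By Propositions~\ref{prop:stable} and~\ref{prop:poly}, each component of $\Gamma(E_\X u)-E_\Y\Psi_P(u)$ has absolute value at most $2L_P\delta(u)+Cd^{3r+2}(Lp)^{-2}$. So \eqref{eq:size} gives
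\[
\mathcal L(\Gamma)\le8d_1L_P^2\,\E\,\delta(u)^2+C\kappa^4d^{\,6r+4}n^{-1}.
\]
Insert this in \eqref{eq:oracle}. For the second term there, \eqref{eq:size} and $d_1\le d\le\ell_{\max}$ give
\[
d_1M^2(Jp)^2n^{-1}\le4m^2\kappa^4L_{E_\Y}^2R_\Y^2\,\ell_{\max}^{5/2}\,n^{-1/2}.
\]
Moreover, $d\le Lp$ implies $(Lp)^3\le\kappa^4n$, so $\log(22nJp)/\log n$ is bounded in terms of $m$ and $\kappa$. This proves \eqref{eq:explicit}. Its last three terms are bounded by a multiple of $\Eproj$, and $R_\X\le R_\Y$. This gives \eqref{eq:main}.
\end{proof}

The exponent of $n$ does not depend on the encoding dimensions. For fixed $m$ and $d_2$, the dependence of \eqref{eq:explicit} on the grid size $d_1$ is polynomial, and the large exponent $6r+4$ occurs only in the term of order $n^{-1}$.

\subsection{Comparison with the Original Statement}\label{sec:compare}

Theorem~\ref{thm:main} differs from the printed statement of \cite[Theorem 3.7]{CKY} in the following conventions.

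\begin{remark}[Size of the class, and the factor $\log L_P$]
Only the lower bounds in \eqref{eq:size} are printed in \cite{CKY}. We read them as orders of magnitude, as in \cite{Liu}, where the corresponding conditions are equalities. Also, \eqref{eq:main} has no factor $\log L_P$. It therefore implies \eqref{eq:original} when $L_P$ is bounded away from $1$, and in all cases if that factor is read as $1+\log L_P$.

These readings are forced. Take $D=(0,\pi)$, $\Delta t=m=d_1=d_2=1$, $x_1=\pi/2$, $\phi_1=\sin$, $f=0$, and $u^0=z\sin x$ with $z$ uniform on $[0,1]$. The encoded target is $z/2$, and we have $L_P=R_\Y=1$ and $\Eproj=1/n$. Add to $z/2$ a triangular spike of height $M/2$ on each of the $k$ longest gaps between sample points. This uses $3k+1$ units and has zero empirical loss, yet its error is at least $M^2k/(12(n+1))$. By Lemma~\ref{lem:fold}, for $p\ge4$ and large $L$ some minimizer has
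\[
\Egen\gtrsim M^2\min\{1,Lp/n\}.
\]
So neither $Lp$ nor $M$ may be arbitrarily large, and the first term of \eqref{eq:original} cannot vanish at $L_P=1$.
\end{remark}

\begin{remark}[Width and depth]
A width proportional to $d_1$ is necessary. Take $D=(0,\pi)$, $m=1$, $d_2=4$, $f(t)=ct^3$ with $c>0$ small, and sine interpolation at $d_1=3k$ equispaced points. Let $u^0$ be uniform on a small ball around $\sin x$ in the span of $\sin x,\dots,\sin kx$. Both projection errors vanish. Each output value is a uniformly convex function of $u^0$, since its second derivative in a direction $h\ne0$ is $6c\,\Delta t\,\Res(u^0h^2)(x_j)>0$. A network of width $p<k$ is constant along some direction of the span, so its error is bounded below independently of $n$ and $L$.

The condition $L\ge2$ loses nothing. If $L=1$, then $n\le(\kappa p)^4$. The trivial estimate $\Egen\le8L_D^2d_1M^2+2\Eout$ then gives \eqref{eq:main} with a constant depending on $p$, which \cite{CKY} allows.
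\end{remark}

\begin{remark}[Decoder and resolvent]\label{rem:exact}
The decoder for grid values is not specified in \cite{CKY}. Assumption~\ref{ass:code} admits every linear one, including interpolation as used in \cite{CWY}.

The low-complexity structure in \cite[Proposition 3.6]{CKY} makes the encoded output a function of the encoded input. For the exact resolvent this can fail. If $u^0\ge0$ is nonzero and vanishes on the grid, then $(u^0,0)$ and $(0,0)$ have the same code, whereas $\Res u^0>0$ throughout $D$. The argument there identifies $\Res$ with a matrix of quadrature weights. Theorem~\ref{thm:main} does not need this identification.
\end{remark}

\section{Fully Discrete Schemes}\label{sec:discrete}

If the identification in Remark~\ref{rem:exact} is granted, univariate interpolation also removes the term $d^{\,6r+4}n^{-1}$, for any Lipschitz decoder. We return to the setting of Section~\ref{sec:setup}.

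\begin{assumption}[Exact factorization]\label{ass:factor}
For some $k,s,\Lambda\ge1$, we have on $\Omega$
\[
E_\Y\circ\Psi=A_k\circ g_k\circ\dots\circ A_1\circ g_1\circ A_0\circ E_\X .
\]
Each $g_i$ acts on at most $s$ coordinates by separate univariate functions, which are $\Lambda$-Lipschitz and bounded by $\Lambda$. The $A_i$ are matrices. For $i\ge1$ their absolute row sums are at most $\Lambda$, and $\|A_0E_\X u\|_\infty\le\Lambda$ on $\Omega$.
\end{assumption}

\begin{theorem}\label{thm:discrete}
Suppose Assumption~\ref{ass:factor} holds and $\|E_\Y\Psi(u)\|_\infty\le M$ on $\Omega$. Let $J\ge k+2$ and $p\ge\max\{3s,d\}$, and let $\GNN$ minimize \eqref{eq:erm} over $\FNN(d_\Y,J,p,M)$. Then
\[
\Egen\le C(k,\Lambda)\,L_D^2\,d_\Y\Bigl(\frac{s^2}{(Jp)^2}+\frac{M^2(Jp)^2\log(22nJp)}{n}\Bigr)+2\Eout .
\]
\end{theorem}

\begin{proof}
Allot to each univariate function $H=\lfloor(J-2)/k\rfloor$ hidden layers of width $w=\lfloor p/s\rfloor\ge3$. By Lemma~\ref{lem:fold} in dimension one, these realize its interpolant on $[-\Lambda^2,\Lambda^2]$ with $N=H(w-2)\ge Jp/(36ks)$ equal pieces. The interpolation error is at most $2\Lambda^3/N$. The interpolants are bounded by $\Lambda$, so all arguments stay in $[-\Lambda^2,\Lambda^2]$.

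The maximum-norm error $\eta_i$ after applying $A_i$ satisfies $\eta_0=0$ and $\eta_i\le\Lambda^2\eta_{i-1}+2\Lambda^4/N$. Hence $\eta_k\le C(k,\Lambda)s/(Jp)$. Merge adjacent affine maps, fill the remaining hidden layers with $\chi_M$, and apply Proposition~\ref{prop:oracle}.
\end{proof}

With a quadrature matrix $A$ and a monomial or trigonometric basis $(T_\nu)$, the Picard iteration becomes
\[
y^{(0)}=y,\qquad y^{(i)}=A\Bigl(y+\sum_{\nu<d_2}\Delta t\,a_\nu T_\nu(y^{(i-1)})\Bigr).
\]
Each iteration takes two stages, both of which pass on $y$ and $\Delta t\,a$. The first evaluates the numbers $T_\nu(y_j^{(i-1)})$. The second multiplies them by $\Delta t\,a_\nu$ using $4\alpha\beta=(\alpha+\beta)^2-(\alpha-\beta)^2$, a device familiar from \cite{Yar}. Extend each univariate function by constants outside a bounded interval containing its arguments.

If $E_\Y\Psi_P(u)=y^{(m)}$ on $\Omega$, then Assumption~\ref{ass:factor} holds with $k=2m$ and $s=2\ell_{\max}$. The constant $\Lambda$ depends only on $m$, $d_2$, and bounds for the absolute row sums of $A$ and the entries of $(y,\Delta t\,a)$. For $L\ge2$, $p\ge6\ell_{\max}$ and the scaling \eqref{eq:size}, Theorem~\ref{thm:discrete} gives
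\[
\Egen\le C(m,\kappa,\Lambda)\,L_D^2\,\bigl(1+L_{E_\Y}^2R_\Y^2\bigr)\,\ell_{\max}^{5/2}\,n^{-1/2}\log n+2\Eout .
\]
Apart from the encoder and decoder constants, the grid size now enters only through $\ell_{\max}^{5/2}$.

\section{Future Work and Conclusion}\label{sec:end}

The generalization bound for the multi-input Picard operator follows from the maximum principle, interpolation of one power function, and a count of sign patterns. We have not reproved the companion results of \cite{CKY}. Their factorizations of Newton's method and of the scheme for conservation laws consist of linear maps, univariate functions, products and quotients. Theorem~\ref{thm:discrete} therefore gives the rate $n^{-1/2}\log n$ for them, provided that the factorizations are exact, the univariate functions are Lipschitz, and the pivots stay away from zero. Plain interpolation does not give the rate $n^{-2/3}\log n$ stated in \cite[Theorem 3.9]{CKY} for a fixed reaction function that is only $C^1$. It would also be interesting to know whether, for the exact resolvent, the exponent $6r+4$ in \eqref{eq:explicit} can be replaced by an absolute constant.

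\end{document}
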